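# An Integral Test for Derivative-Free Line Searches in the DFP Method for Symmetric Equations

Claude

*Autonomous unpublished manuscript*

**Abstract** The Gauss-Newton based DFP method of Li and Fukushima uses a line search with two decrease terms, both of first order in the steplength. We determine how far these terms can be weakened. Multiply them by nondecreasing weights $\omega_1,\omega_2$ with values in $(0,1]$, where $\omega_1(t)\ge ct$ near zero, and let the tolerances of the search be summable and nonincreasing. Consider the equations whose Jacobian is symmetric, bounded, uniformly nonsingular and Lipschitz continuous on $R^n$. The method converges globally for all of them if and only if
$$\int_0^1\frac{\sqrt{\omega_1(t)}+\omega_2(t)}{t}\,dt=\infty,$$
and the convergence is then superlinear. If the integral is finite, the method fails from an open set of initial points and matrices on the gradient of a uniformly convex $C^\infty$ function of two variables, with condition number as close to one as desired. The same failure occurs with the quadratic line search that is known to globalize the BFGS version of the method.

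**Key words:** Symmetric equations, DFP method, derivative-free line search, superlinear convergence, counterexample.

**AMS Subject Classification:** 65H10, 90C53

**Running Title:** An Integral Test for the DFP Method

## 1 Introduction

We are concerned with the system
$$F(x)=0,\qquad x\in R^n, \tag{1.1}$$
where $F:R^n\to R^n$ has a symmetric Jacobian $\nabla F(x)$ at every point. The stationarity conditions of minimization and saddle point problems are of this type.

Li and Fukushima [6, 7] introduced quasi-Newton methods for (1.1) that approximate the Gauss-Newton matrix $\nabla F(x)^2$ from values of $F$ alone. For the BFGS update they obtained global and superlinear convergence with a line search whose decrease terms are quadratic in the steplength [7]. They remarked in [6] that a corresponding result for the DFP update appeared difficult, and they introduced first order decrease terms instead. These force the path of the iterates to have finite length, so that the analysis of Dennis and Moré [4] applies. It is natural to ask whether the stronger line search is needed by the method or only by the proof, and how much decrease must be demanded.

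The closest related results concern the classical DFP method for minimization. The convergence theorem of Byrd, Nocedal and Yuan [3] covers the convex Broyden class except for DFP. Yuan [11] proved convergence of DFP for uniformly convex functions under additional conditions, one of which is again finite path length. Recently, Liu, Wang, Wen, Yuan and Zhang [8] constructed nonconvergent DFP sequences satisfying the strong Wolfe conditions. Their functions are uniformly convex, are fitted to a prescribed sequence, and have Hölder continuous Hessians. They also proved that no such example exists in two variables with a Lipschitz continuous Hessian. For (1.1) with uniformly nonsingular Jacobian, Su, Zhang and Zhao [10] gave a globally convergent method of a different kind, based on Moreau envelopes. None of these works decides the question above.

We answer it by an integral test. We attach nondecreasing weights to the two decrease terms of [6], keeping the first term at least quadratic, and assume that $\nabla F$ is bounded, uniformly nonsingular and Lipschitz continuous on $R^n$. If the integral in the abstract diverges, the method converges globally and superlinearly. In particular, it is enough to keep either one of the two terms of [6] at full strength, and both may be weakened by suitable logarithmic factors.

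If the integral is finite and the tolerances are $O(1/k)$, the method can fail. So can the DFP method with the line search of [7]. In contrast with the classical method, failure occurs in two variables on a $C^\infty$ uniformly convex problem. The steps are those chosen by backtracking, and the failure persists under small perturbations of the initial point and matrix.

Section 2 describes the line searches and the algorithm. Section 3 contains the assumptions and estimates for the DFP update along paths of possibly infinite length. We prove sufficiency of the integral condition in Section 4 and necessity in Section 5. Section 6 gives concluding remarks.

## 2 Weighted Line Searches and DFP Method

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\|\cdot\|_F$ for the Frobenius norm. Given an iterate $x_k$ and a direction $p_k$, put $F_k=F(x_k)$ and $\Delta_k(\lambda)=F(x_k+\lambda p_k)-F_k$. The line search of [7] requires
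$$\|F(x_k+\lambda p_k)\|^2-\|F_k\|^2\le-\sigma_1\|\lambda F_k\|^2-\sigma_2\|\lambda p_k\|^2+\epsilon_k\|F_k\|^2. \tag{2.1}$$
We study the condition
$$\|F(x_k+\lambda p_k)\|-\|F_k\|\le-\sigma_1\omega_1(\lambda)\|\lambda F_k\|-\sigma_2\omega_2(\|\Delta_k(\lambda)\|)\,\|\Delta_k(\lambda)\|+\epsilon_k, \tag{2.2}$$
where $\omega_1,\omega_2:(0,\infty)\to(0,1]$ are nondecreasing and
$$\inf_{0<t\le1}\omega_1(t)/t>0. \tag{2.3}$$
The line search of [6] is the case $\omega_1=\omega_2=1$. Condition (2.3) says that the first decrease term is at least as strong in order as that of (2.1). Set $\Omega=\sqrt{\omega_1}+\omega_2$. Our criterion is
$$\int_0^1\frac{\Omega(t)}{t}\,dt=\infty. \tag{2.4}$$

Apart from the weights, the following algorithm is that of [6].

**Algorithm 1**

**Step 0.** Fix $\rho\in(0,1)$, $\lambda_{-1}>0$, positive $\sigma_1,\sigma_2$ with $\sigma_1+\sigma_2<1$, and positive tolerances $\epsilon_k$ with $\sum_k\epsilon_k<\infty$. Take $x_0\in R^n$ and a symmetric positive definite $B_0$, and set $k=0$.

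**Step 1.** Stop if $F_k=0$. Otherwise put
$$q_k=\frac{F(x_k+\lambda_{k-1}F_k)-F_k}{\lambda_{k-1}},\qquad p_k=-B_k^{-1}q_k .$$

**Step 2.** Take for $\lambda_k$ the largest $\lambda\in\{1,\rho,\rho^2,\dots\}$ satisfying (2.2).

**Step 3.** Put $s_k=\lambda_kp_k$, $x_{k+1}=x_k+s_k$, $\delta_k=F_{k+1}-F_k$ and $y_k=F(x_k+\delta_k)-F_k$.

**Step 4.** If $y_k^Ts_k>0$, put
$$B_{k+1}=\Big(I-\frac{y_ks_k^T}{y_k^Ts_k}\Big)B_k\Big(I-\frac{s_ky_k^T}{y_k^Ts_k}\Big)+\frac{y_ky_k^T}{y_k^Ts_k}. \tag{2.5}$$
Otherwise put $B_{k+1}=B_k$. Increase $k$ by one and return to Step 1.

Every $B_k$ is positive definite, and Step 2 terminates because $\epsilon_k>0$.

## 3 Basic Assumptions and Preliminary Lemmas

We use the hypotheses of [6], imposed on the whole space.

**Assumption A.** The function $F$ is continuously differentiable, $\nabla F(x)$ is symmetric, and there are positive constants $m,M,L$ such that, for all $x,x',p\in R^n$,
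$$m\|p\|\le\|\nabla F(x)p\|\le M\|p\|,\qquad\|\nabla F(x)-\nabla F(x')\|\le L\|x-x'\|.$$

By Hadamard's theorem [9, Theorem 5.3.10], a $C^1$ map of $R^n$ into itself with uniformly bounded inverse Jacobian is a diffeomorphism onto $R^n$. Hence (1.1) has a unique solution $\bar x$, and
$$m\|x-x'\|\le\|F(x)-F(x')\|\le M\|x-x'\|. \tag{3.1}$$

In this section and the next, Assumption A is in force and the algorithm is supposed not to stop. The letters $c$ and $C$ denote positive constants that are independent of $k$ and may change from line to line. We write
$$J_k=\nabla F(x_k),\qquad N_k=\|F_k\|,\qquad\ell_k=\sum_{j=0}^k\|s_j\| .$$
By (3.1), $mN_k\le\|q_k\|\le MN_k$, so $s_k\ne0$. Taylor's formula gives
$$\|q_k-J_kF_k\|\le C\lambda_{k-1}N_k^2,\qquad\|y_k-J_k^2s_k\|\le C\|s_k\|^2. \tag{3.2}$$

**Lemma 3.1** *The sequence $\{N_k\}$ converges, and so do the series*
$$\sum|N_{k+1}-N_k|,\quad\sum\lambda_k\omega_1(\lambda_k)N_k,\quad\sum\|s_k\|\,\omega_2(m\|s_k\|),\quad\sum(\lambda_k^2+\lambda_{k-1}^2)N_k .$$
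*In particular, $s_k\to0$ and $\lambda_{k-1}N_k\to0$.*

**Proof** We have $0\le N_{k+1}\le N_k+\epsilon_k$, which gives convergence of the first series and of $\{N_k\}$. Summing (2.2) and using $\|\delta_k\|\ge m\|s_k\|$ gives convergence of the next two. The last one converges by (2.3) and $N_k\le N_{k-1}+\epsilon_{k-1}$. The two limits follow from the last two series. □

With $r=y_k-J_k^2s_k$, define
$$A_k=J_k^2+\frac{rs_k^T+s_kr^T}{\|s_k\|^2}-\frac{r^Ts_k}{\|s_k\|^4}s_ks_k^T .$$
Then $A_k$ is symmetric, $A_ks_k=y_k$ and $\|A_k-J_k^2\|\le C\|s_k\|$. Choose $k_0$ so that the eigenvalues of $A_k$ lie in $[m^2/2,2M^2]$ for $k\ge k_0$. For these $k$ the update (2.5) is performed. Put
$$R_k=A_k^{1/2},\qquad z_k=\frac{R_ks_k}{\|R_ks_k\|},\qquad Q_k=I-z_kz_k^T,\qquad\hat B_k=R_k^{-1}B_kR_k^{-1}.$$
Formula (2.5) becomes
$$\hat B_{k+1}=T_k^T\hat B_k^+T_k,\qquad\hat B_k^+=Q_k\hat B_kQ_k+z_kz_k^T,\qquad T_k=R_kR_{k+1}^{-1}. \tag{3.3}$$
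The matrix square root is Lipschitz continuous on uniformly positive definite matrices. Therefore
$$\|T_k-I\|+\|T_k^{-1}-I\|\le C\nu_k,\qquad\nu_k=\|s_k\|+\|s_{k+1}\|, \tag{3.4}$$
and $\sum_{j\le k}\nu_j\le2\ell_k+C$.

The next lemma is the bounded deterioration argument of [1, 4], with its dependence on $\ell_k$ retained.

**Lemma 3.2** *Let $\eta_k=\|B_ks_k-y_k\|/\|s_k\|$. Then $\sum_{j=k_0}^k\eta_j^2\le Ce^{C\ell_k}$.*

**Proof** Let $E_k=\hat B_k-I$ and $W_k=1+\|E_k\|_F^2$. We have $\hat B_k^+-I=Q_kE_kQ_k$ and
$$\|Q_kE_kQ_k\|_F^2\le\|E_kQ_k\|_F^2=\|E_k\|_F^2-\|E_kz_k\|^2 .$$
By (3.3) and (3.4), $\|E_{k+1}\|_F\le(1+C\nu_k)\|Q_kE_kQ_k\|_F+C\nu_k$. Hence
$$W_{k+1}\le(1+C\nu_k)W_k-\|E_kz_k\|^2 .$$
Thus $W_k+\sum_{k_0\le j<k}\|E_jz_j\|^2$ grows by at most the factor $1+C\nu_k$ at step $k$. Finally,
$$\|E_kz_k\|=\frac{\|R_k^{-1}(B_ks_k-y_k)\|}{\|R_ks_k\|}\ge\frac{\eta_k}{2M^2}. \qquad\square$$

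We also need to control the steps along which $B_k$ is too small. Let
$$K=\{k\ge k_0\mid s_k^TB_ks_k<\tfrac12y_k^Ts_k\}.$$
We use a function of the eigenvalues, in the spirit of [2, 5]. It is chosen so that a change of metric has an additive cost independent of the size of $B_k$.

**Lemma 3.3** *We have $\sum_{j\in K,\,j\le k}\|s_j\|\le\frac12\ell_k+C$.*

**Proof** The function $\phi(t)=\max\{0,-\ln t\}$ is convex. For a positive definite $B$, let $\Psi(B)$ be the sum of $\phi$ over the eigenvalues of $B$. By Jensen's inequality,
$$\Psi(B)\ge\sum_i\phi\big(z^{(i)T}Bz^{(i)}\big)$$
for every orthonormal basis $\{z^{(i)}\}$. Apply this to $\hat B_k$, using a basis of eigenvectors of $\hat B_k^+$ with $z^{(1)}=z_k$. The eigenvalues of $\hat B_k^+$ are $1$ and the numbers $z^{(i)T}\hat B_kz^{(i)}$, $i\ge2$. Hence
$$\Psi(\hat B_k^+)\le\Psi(\hat B_k)-\phi\Big(\frac{s_k^TB_ks_k}{y_k^Ts_k}\Big).$$
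By the min-max principle, each eigenvalue of $\hat B_{k+1}$ is at least $\|T_k^{-1}\|^{-2}$ times the corresponding eigenvalue of $\hat B_k^+$. So $\Psi(\hat B_{k+1})\le\Psi(\hat B_k^+)+C\nu_k$.

Since $\Psi\ge0$, summation shows that $K$ has at most $C(1+\ell_k)$ elements not exceeding $k$. With this $C$, all but finitely many steps satisfy $\|s_j\|\le1/(2C)$, and the assertion follows. □

The remaining steps are controlled by both decrease terms. This is where the square root in (2.4) arises.

**Lemma 3.4** *There is $\bar c>0$ such that $\sum_{k\notin K}\|s_k\|\,\Omega(\bar c\|s_k\|)<\infty$.*

**Proof** Let $k\ge k_0$ and $k\notin K$. Then $-q_k^Tp_k=p_k^TB_kp_k\ge\frac14m^2\|p_k\|^2$. It follows that $\|p_k\|\le CN_k\le C$, and so $\lambda_k\ge c\|s_k\|$. In view of Lemma 3.1, it suffices to show that $\|s_k\|\sqrt{\omega_1(\lambda_k)}$ is summable over these indices.

Fix a small $\bar\lambda>0$. If $\lambda_k\ge\bar\lambda$, then $\|s_k\|\le C\lambda_k^2N_k$, which is summable. If $\lambda_k<\bar\lambda$, then (3.2) and Young's inequality give
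$$\begin{aligned}
2N_k(N_{k+1}-N_k)&\le N_{k+1}^2-N_k^2\le2\lambda_kp_k^TJ_kF_k+C\lambda_k^2\|p_k\|^2\\
&\le-\tfrac12m^2\lambda_k\|p_k\|^2+C\lambda_k\lambda_{k-1}N_k^2\|p_k\|+C\lambda_k^2\|p_k\|^2\\
&\le-\tfrac14m^2\lambda_k\|p_k\|^2+C\lambda_{k-1}^2N_k^4 .
\end{aligned}$$
By Lemma 3.1, $\lambda_k\|p_k\|^2/N_k$ is therefore summable over these indices. The proof is completed by
$$2\|s_k\|\sqrt{\omega_1(\lambda_k)}\le\frac{\lambda_k\|p_k\|^2}{N_k}+\lambda_k\omega_1(\lambda_k)N_k. \qquad\square$$

## 4 Global and Superlinear Convergence

We first show that the line search accepts a substantial step when $\eta_k$ is small. Put
$$e_k(\lambda)=\eta_k+\|s_k\|+(\lambda_{k-1}+\lambda)N_k .$$

**Lemma 4.1** *There is $\bar e>0$ with the following property. If $\lambda\in(0,1]$ and $e_k(\lambda)\le\bar e$, then $\lambda$ satisfies (2.2), $\|p_k\|\le CN_k$, and*
$$\|F(x_k+\lambda p_k)-(1-\lambda)F_k\|\le Ce_k(\lambda)\lambda N_k. \tag{4.1}$$

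**Proof** We have $J_k(J_kp_k+F_k)=(J_k^2-B_k)p_k+(J_kF_k-q_k)$. By (3.2),
$$m\|J_kp_k+F_k\|\le(\eta_k+C\|s_k\|)\|p_k\|+C\lambda_{k-1}N_k^2 .$$
Also $m\|p_k\|\le\|J_kp_k+F_k\|+N_k$. For small $\bar e$ these give $\|p_k\|\le CN_k$ and $\|J_kp_k+F_k\|\le Ce_k(\lambda)N_k$. Taylor's formula now gives (4.1).

Consequently the left-hand side of (2.2) is at most $-(1-C\bar e)\lambda N_k$, while $\|\Delta_k(\lambda)\|\le(1+C\bar e)\lambda N_k$. Since $\omega_1,\omega_2\le1$ and $\sigma_1+\sigma_2<1$, condition (2.2) holds if $\bar e$ is small. □

**Lemma 4.2** *Let (2.4) hold, and let positive numbers $t_i$ satisfy $\sum_{j=1}^it_j\ge c\ln i-C$ for all $i\ge1$. Then $\sum t_i\Omega(t_i)=\infty$.*

**Proof** Put $t_j'=t_j$ if $t_j\ge j^{-2}$, and $t_j'=0$ otherwise. The partial sums of $t_j'-c/j$ are bounded below. The numbers $\Omega(j^{-2})$ are positive and nonincreasing, so summation by parts gives
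$$\sum_{j=1}^it_j\Omega(t_j)\ge\sum_{j=1}^it_j'\,\Omega(j^{-2})\ge c\sum_{j=1}^i\frac{\Omega(j^{-2})}{j}-C .$$
The last series diverges, because $\int_1^\infty\Omega(x^{-2})x^{-1}dx=\frac12\int_0^1\Omega(t)t^{-1}dt$. □

**Theorem 4.1** *Let Assumption A and (2.4) hold. For every $x_0$ and every symmetric positive definite $B_0$, Algorithm 1 either stops at $\bar x$ or converges Q-superlinearly to $\bar x$. In the latter case $\lambda_k=1$ for all large $k$.*

**Proof** Let $K_1=\{k\ge k_0\mid\eta_k\le\bar e/2\}$. By Lemmas 3.1 and 4.1, there is a fixed interval $(0,\lambda']$ all of whose points satisfy (2.2) for all large $k\in K_1$. For these $k$ we have $\lambda_k\ge\rho\lambda'$ and $\|s_k\|\le CN_k\le C\lambda_k^2N_k$. Hence $\sum_{k\in K_1}\|s_k\|<\infty$.

Let $K_2$ consist of the indices $k\ge k_0$ outside $K\cup K_1$. By Lemma 3.3,
$$\ell_k\le C+2\sum_{j\in K_2,\,j\le k}\|s_j\|. \tag{4.2}$$
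Suppose that $K_2=\{k_1<k_2<\cdots\}$ is infinite. Lemma 3.2 gives $i\bar e^2/4\le Ce^{C\ell_{k_i}}$, so (4.2) implies $\sum_{j\le i}\|s_{k_j}\|\ge c\ln i-C$. Lemma 4.2, with $t_i=\bar c\|s_{k_i}\|$, then contradicts Lemma 3.4.

Thus $K_2$ is finite and $\{\ell_k\}$ is bounded. By Lemma 3.2, $\eta_k\to0$. All large $k$ therefore belong to $K_1$, so $\{\lambda_k\}$ is bounded away from zero, and Lemma 3.1 gives $N_k\to0$. Now $e_k(1)\to0$. By Lemma 4.1, $\lambda_k=1$ and $N_{k+1}\le Ce_k(1)N_k$ for large $k$. The theorem follows from (3.1). □

**Remark** Even without (2.4), a sequence that does not converge to $\bar x$ must satisfy $\ell_k\ge c\ln k-C$. Indeed, in that case $\lambda_k\to0$ by Lemma 3.1, so $K_1$ is finite, and Lemma 3.2 gives the bound. The next section shows that this order of growth is attained.

## 5 Nonconvergence of DFP Method

We now construct sequences that run almost tangentially to a level curve of $\|F\|$. The examples in [8] also wind around a circle while an eigenvalue of $B_k^{-1}$ tends to zero. There the decay is produced by local corrections of the function at individual iterates. Here it results from a negative integral around the curve, which reduces the eigenvalue by a fixed factor on each revolution.

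Let $X(\theta)=(\cos\theta,\sin\theta)^T$. The unit tangent and the inward normal of the unit circle are $u(\theta)=X'(\theta)$ and $v(\theta)=-X(\theta)$. For a gradient map $\Phi$ on $R^2$, put
$$N=\|\Phi\|,\qquad g=\nabla(\tfrac12N^2)=(\nabla\Phi)\Phi,\qquad A=(\nabla\Phi)^2,$$
and define the periodic functions
$$a(\theta)=u^TA(X)u,\qquad b(\theta)=v^TA(X)u,\qquad G(\theta)=-v^Tg(X).$$

**Lemma 5.1** *For every $\kappa>1$ there is a uniformly convex $f\in C^\infty(R^2)$ such that $\Phi=\nabla f$ satisfies Assumption A with $M/m\le\kappa$, and*
$$N(X(\theta))=1,\qquad0<G(\theta)<a(\theta),\qquad\int_0^{2\pi}\frac{b(\theta)}{a(\theta)}\,d\theta<0. \tag{5.1}$$

**Proof** Let $\chi$ be a smooth function supported in $(1/2,3/2)$ and equal to one near $1$. In polar coordinates, put
$$f=\frac{1-\beta}{2}r^2+\beta\sqrt{2(1+r^2)}+\chi(r)\Big[\xi\sin\theta+(r-1)\big(\sqrt{1-\xi^2\cos^2\theta}-1\big)-\frac\xi2(r-1)^2\cos\theta\Big].$$
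We first fix a small $\beta>0$ and then take $\xi>0$ small. The eigenvalues of the Hessian lie within $\beta+O(\xi)$ of one, and the third derivatives are bounded. This gives uniform convexity and Assumption A with $M/m\le\kappa$.

On $r=1$ we have $f_r=\sqrt{1-\xi^2\cos^2\theta}$ and $f_\theta=\xi\cos\theta$, so $N=1$. The entries of the Hessian in the frame $(X,u)$ are there
$$\begin{aligned}
P_{11}&=f_{rr}=1-\beta/2-\xi\cos\theta,\\
P_{12}&=f_{r\theta}-f_\theta=-\xi\cos\theta+O(\xi^2),\\
P_{22}&=f_{\theta\theta}+f_r=1-\xi\sin\theta+O(\xi^2).
\end{aligned}$$
Thus $a=P_{12}^2+P_{22}^2=1-2\xi\sin\theta+O(\xi^2)$ and $G=P_{11}f_r+P_{12}f_\theta=1-\beta/2+O(\xi)$. This gives $0<G<a$. Moreover,
$$\frac ba=-P_{12}\frac{P_{11}+P_{22}}{a}=-P_{12}\Big[2-\frac\beta2-\xi\cos\theta+(3-\beta)\xi\sin\theta+O(\xi^2)\Big].$$
Since $P_{12}$ is the derivative of a periodic function, its mean is zero. The integral in (5.1) therefore equals $-\pi\xi^2+O(\xi^3)$. □

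Fix such a $\Phi$. Since $N$ is constant on the circle, $g(X)=GX$. Differentiation gives
$$\nabla g(X)u=Gu-G'v. \tag{5.2}$$
Hence the gradients of $N$ and of $x\mapsto u(\theta)^Tg(x)$ are linearly independent at $X(\theta)$. By compactness, for all $\theta$ and all $x$ within a fixed distance of $X(\theta)$,
$$\|x-X(\theta)\|\le C\big(|N(x)-1|+|u(\theta)^Tg(x)|\big). \tag{5.3}$$

We apply the algorithm to $F(x)=\Phi(\mu x)$, where $\mu\in(0,1]$ will be small. We allow either (2.2) or (2.1) in Step 2, and in the second case we set $\Omega(t)=\sqrt t$. In both cases $\Omega(t)\ge c\sqrt t$ on $(0,1]$. We assume $\epsilon_k\le C/(k+1)$.

It is convenient to rescale. From now on the symbols $x_k,p_k,s_k,q_k,y_k,B_k$ stand for
$$\mu x_k,\quad\mu p_k,\quad\mu s_k,\quad q_k/\mu,\quad y_k/\mu,\quad B_k/\mu^2 .$$
The relations $p_k=-B_k^{-1}q_k$, $s_k=\lambda_kp_k$ and (2.5) are unchanged. The line searches apply to $\Phi$, except that $\sigma_2$ in (2.1) becomes $\sigma_2/\mu^2$. The difference quotients become
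$$q_k=\frac{\Phi(x_k+\mu\lambda_{k-1}\Phi(x_k))-\Phi(x_k)}{\mu\lambda_{k-1}},\qquad y_k=\frac{\Phi(x_k+\mu\delta_k)-\Phi(x_k)}{\mu},$$
with $\delta_k=\Phi(x_{k+1})-\Phi(x_k)$. Therefore
$$\|q_k-g(x_k)\|\le C\mu\lambda_{k-1}N(x_k)^2,\qquad\|y_k-A(x_k)s_k\|\le C\|s_k\|^2. \tag{5.4}$$
In this section, constants and $O$-terms depend only on $\Phi$ and the parameters of the line search and of Step 0, unless stated otherwise. They do not depend on $k$, $x_0$, $B_0$, $\mu$, or the small numbers $\tau$ and $d$ below.

Let $\theta_0=0$. For $k\ge1$, $\theta_k$ will be an angle such that $s_{k-1}$ has direction $u(\theta_k)$. Put $u_k=u(\theta_k)$, $v_k=v(\theta_k)$, $H_k=B_k^{-1}$ and
$$w_k=B_ku_k=a_ku_k+b_kv_k,\qquad h_k=v_k^TH_kv_k,\qquad\zeta_k=-u_k^Tg(x_k),\qquad r_k=\zeta_k^2/h_k .$$
Thus $\zeta_k$ is the slope remaining along the previous direction. Inverting a $2\times2$ matrix gives
$$H_k=\frac{u_ku_k^T}{a_k}+h_k\tilde v_k\tilde v_k^T,\qquad\tilde v_k=v_k-\frac{b_k}{a_k}u_k,\qquad\det H_k=\frac{h_k}{a_k}. \tag{5.5}$$
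Given a small $\tau>0$, we call the index $k$ *regular* if
$$\|x_k-X(\theta_k)\|\le\tau,\quad\|w_k-A(X(\theta_k))u_k\|\le\tau,\quad0<\zeta_k\le\tau^2,\quad h_k\le\tau\zeta_k, \tag{5.6}$$
and
$$\|q_k-g(x_k)\|\le\tau\zeta_k. \tag{5.7}$$

The next lemma describes one iteration, for any $\lambda_k\in(0,1]$. The functions $a,b,G$ are evaluated at $\theta_k$.

**Lemma 5.2** *There is $c_0\in(0,1)$ such that the following holds for all small $\tau$. If $k$ is regular, then $p_k$ has direction $u(\theta_{k+1})$, where $\theta_{k+1}=\theta_k+\alpha_k$, and*
$$\|p_k\|=(1+O(\tau))\frac{\zeta_k}{a},\qquad0<\alpha_k=(1+O(\tau))\frac{aGh_k}{\zeta_k}=O(\tau), \tag{5.8}$$
$$\zeta_{k+1}=\zeta_k+(1+O(\tau))G\alpha_k-(1+O(\tau))G\|s_k\|, \tag{5.9}$$
$$w_{k+1}=A(x_{k+1})u_{k+1}+O(\tau^2),\qquad\ln\frac{h_{k+1}}{h_k}=\Big(\frac{2b}{a}+O(\tau)\Big)\alpha_k, \tag{5.10}$$
$$\zeta_{k+1}\ge c_0\zeta_k,\qquad r_{k+1}\ge c_0+\max\{c_0,1-2\lambda_k\}\,r_k. \tag{5.11}$$
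*If also $r_k\ge c_0$, then*
$$\zeta_{k+1}^2\le(1-c\lambda_k)\zeta_k^2+Ch_k, \tag{5.12}$$
$$c\lambda\zeta_k^2\le N(x_k)-N(x_k+\lambda p_k)\le C\lambda\zeta_k^2\qquad(0<\lambda\le1). \tag{5.13}$$

**Proof** Regularity gives $a_k=a+O(\tau)$, $b_k=b+O(\tau)$ and
$$-u_k^Tq_k=(1+O(\tau))\zeta_k,\qquad-\tilde v_k^Tq_k=G+O(\tau).$$
By (5.5) and $h_k\le\tau\zeta_k$,
$$u_k^Tp_k=(1+O(\tau))\zeta_k/a,\qquad v_k^Tp_k=(1+O(\tau))Gh_k .$$
This proves (5.8).

Next,
$$-u_{k+1}^Tg(x_k)=\zeta_k\cos\alpha_k+(G+O(\tau))\sin\alpha_k=\zeta_k+(1+O(\tau))G\alpha_k .$$
By (5.2), $u_{k+1}^T(\nabla g)u_{k+1}=G+O(\tau)$ on the segment from $x_k$ to $x_k+p_k$. Hence, for $0\le\lambda\le1$,
$$-u_{k+1}^Tg(x_k+\lambda p_k)=\zeta_k+(1+O(\tau))G\alpha_k-(1+O(\tau))G\lambda\|p_k\| .$$
Taking $\lambda=\lambda_k$ gives (5.9). Since $0<\min G/a\le\max G/a<1$, we also obtain, for some $c\in(0,1)$,
$$(1-(1-c)\lambda)\zeta_k+c\frac{h_k}{\zeta_k}\le-u_{k+1}^Tg(x_k+\lambda p_k)\le(1-c\lambda)\zeta_k+C\frac{h_k}{\zeta_k}. \tag{5.14}$$

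By (5.4) and $\|s_k\|=O(\tau^2)$, we have $y_k^Ts_k>0$. So the update is performed and $w_{k+1}=y_k/\|s_k\|$, which gives the first relation in (5.10). The DFP update satisfies
$$\det H_{k+1}=\frac{y_k^Ts_k}{y_k^TH_ky_k}\det H_k ,$$
the dual of the BFGS determinant formula used in [2]. Substituting (5.5), we get
$$\frac{h_k}{h_{k+1}}=\frac{(u_k^Tw_{k+1})^2+a_kh_k(\tilde v_k^Tw_{k+1})^2}{a_{k+1}^2}=\Big(\cos\alpha_k-\frac{b_{k+1}}{a_{k+1}}\sin\alpha_k\Big)^2+O(h_k).$$
Here $b_{k+1}/a_{k+1}=b/a+O(\tau)$ and $h_k=O(\zeta_k\alpha_k)$. The second relation in (5.10) follows.

The lower bound in (5.14) gives $\zeta_{k+1}\ge c\zeta_k$ and, after squaring,
$$\zeta_{k+1}^2/h_k\ge\max\{c^2,1-2\lambda_k\}\,r_k+2c^2 .$$
Multiply by $h_k/h_{k+1}\ge1-C\alpha_k$. Since $\alpha_k(r_k+2)=O(\zeta_k+\alpha_k)=O(\tau)$, we obtain (5.11) with $c_0=c^2$.

Finally, let $r_k\ge c_0$, so that $h_k/\zeta_k\le\zeta_k/c_0$. Squaring the upper bound in (5.14) gives (5.12). Moreover, the middle term of (5.14) lies between $c\zeta_k$ and $C\zeta_k$. Integrating along the segment, on which $\nabla N=g/N$ and $N=1+O(\tau)$, gives (5.13). □

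We now take the line search into account.

**Lemma 5.3** *There is a constant $\Lambda\ge1$ such that, for small $\tau$ and every regular $k$ with $r_k\ge c_0$,*
$$\lambda_k\le C\big(\zeta_k^2+(k+1)^{-1/2}\big), \tag{5.15}$$
$$\zeta_{k+1}^2+c\lambda_k\zeta_k^2+h_k\le\zeta_k^2+C\alpha_k\Big(\Omega(\Lambda\sqrt{h_k})+\frac{\sqrt{h_k}}{\mu}\Big). \tag{5.16}$$

**Proof** For either line search, acceptance of $\lambda_k$ and (5.13) give $c\lambda_k^2\le C\lambda_k\zeta_k^2+C\epsilon_k$. For (2.2) this uses (2.3). Inequality (5.15) follows.

Since $\|\Delta_k(\lambda)\|\le C\lambda\zeta_k\le\lambda$, the two decrease terms in (2.2) total at most $C\lambda(\Omega(\lambda)^2+\zeta_k\Omega(\lambda))$. Those in (2.1) total at most $C\lambda(\lambda+\lambda\zeta_k^2/\mu^2)$. By (5.13), there is therefore $c_1\in(0,1)$ such that every positive $\lambda$ with
$$\lambda\le c_1\mu^2,\qquad\Omega(\lambda)\le c_1\zeta_k \tag{5.17}$$
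is acceptable. These conditions are inherited by smaller $\lambda$, so they imply $\lambda_k\ge\rho\lambda$.

Write (5.12) in the form
$$\zeta_{k+1}^2+c_2\lambda_k\zeta_k^2+h_k\le\zeta_k^2+\big[C_2h_k-c_2\lambda_k\zeta_k^2\big],$$
with $c_2\le1\le C_2$. Put $\Lambda=C_2/(\rho c_2)$ and $\lambda=\Lambda h_k/\zeta_k^2$. If this $\lambda$ satisfies (5.17), the bracket is nonpositive. Otherwise one of the following cases occurs.

(i) The first condition fails. Then $\zeta_k\le C\sqrt{h_k}/\mu$.

(ii) The second condition fails and $\zeta_k^2\ge\sqrt{h_k}$. Then $\lambda\le\Lambda\sqrt{h_k}$, so $\zeta_k\le\Omega(\Lambda\sqrt{h_k})/c_1$.

(iii) We have $\zeta_k^2<\sqrt{h_k}$. Then $\zeta_k<h_k^{1/4}\le C\Omega(\Lambda\sqrt{h_k})$.

In each case (5.16) follows, because the bracket is at most $C_2h_k\le C\alpha_k\zeta_k$ by (5.8). □

**Theorem 5.1** *Fix the parameters of Algorithm 1, with $\sup_kk\epsilon_k<\infty$. Suppose that Step 2 uses either (2.2) with weights for which (2.4) fails, or (2.1) with any $\sigma_1,\sigma_2>0$. Let $\kappa>1$. Then there are a uniformly convex $C^\infty$ function on $R^2$, whose gradient $F$ satisfies Assumption A with $M/m\le\kappa$, and a nonempty open set of pairs $(x_0,B_0)$ for which:*

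*(i) $\|F(x_k)\|$ decreases strictly to a positive limit;*

*(ii) the accumulation points of $\{x_k\}$ form a closed level curve of $\|F\|$;*

*(iii) $\ell_k/\ln k$ lies between two positive constants for all large $k$.*

**Proof** In both cases $\int_0^1\Omega(t)t^{-1}dt<\infty$. We choose small positive numbers $\tau$, $d$ and $\mu$, in this order. In the rescaled variables, consider the initial data satisfying
$$\|x_0-X(0)\|<\tau,\qquad|N(x_0)-1|<\tau^3,\qquad\tau^3<\zeta_0<2\tau^3,$$
$$\|w_0-A(X(0))u_0\|<\tau,\qquad d\mu<\sqrt{h_0}<2d\mu .$$
This set is open. It is nonempty because $(N,u_0^Tg)$ are local coordinates at $X(0)$, and because $a_0>0$, $b_0$ and $h_0>0$ can be prescribed freely in (5.5).

We prove by induction that every index $k$ is regular and satisfies
$$r_k\ge c_0,\qquad r_k\ge c_3\sqrt{k+1}, \tag{5.18}$$
where $c_3\in(0,c_0/2]$ is a constant fixed below. For $k=0$ this holds when $\mu$ is small, by (5.4). Assume it for the indices $0,\dots,k$.

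*Decay of $h_j$.* By (5.1), the mean of $2b/a$ is $-2\gamma$ for some $\gamma>0$. Sum the second relation in (5.10) and compare the sum with an integral, using $\alpha_j=O(\tau)$. For $0\le i\le j\le k+1$ we get
$$\ln(h_j/h_i)=(-2\gamma+O(\tau))(\theta_j-\theta_i)+O(1).$$
Thus, for small $\tau$,
$$ce^{-3\gamma(\theta_j-\theta_i)}\le h_j/h_i\le Ce^{-\gamma(\theta_j-\theta_i)}. \tag{5.19}$$

*Proof of (5.6).* By (5.19), $\sqrt{h_j}\le Cd\mu e^{-\gamma\theta/2}$ for $\theta\in[\theta_j,\theta_{j+1}]$. Since $\Omega$ is nondecreasing and $\mu\le1$,
$$\sum_{j=0}^k\alpha_j\Big(\Omega(\Lambda\sqrt{h_j})+\frac{\sqrt{h_j}}{\mu}\Big)\le\int_0^\infty\Big(\Omega(Cde^{-\gamma\theta/2})+Cde^{-\gamma\theta/2}\Big)\,\mathrm d\theta=\frac2\gamma\Big(\int_0^{Cd}\frac{\Omega(t)}{t}\,\mathrm dt+Cd\Big).$$
Choose $d$ so that the right-hand side is at most $\tau^6$. This is possible because the integral is finite. Summing (5.16) gives
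$$\zeta_{k+1}^2+\sum_{j=0}^k(\lambda_j\zeta_j^2+h_j)\le C\tau^6. \tag{5.20}$$
Hence $\zeta_{k+1}=O(\tau^3)$ and, by (5.13), $N(x_{k+1})=1+O(\tau^3)$. By (5.8), $\|x_{k+1}-X(\theta_{k+1})\|=O(\tau)$, and (5.3) improves this to $O(\tau^3)$. The condition on $w_{k+1}$ now follows from (5.10). By (5.11), $\zeta_{k+1}>0$ and $r_{k+1}\ge c_0$, so $h_{k+1}\le\zeta_{k+1}^2/c_0\le\tau\zeta_{k+1}$. This proves (5.6) and the first part of (5.18) at $k+1$.

*Proof of the second part of (5.18).* By (5.19) and (5.20),
$$(k+1)h_k\le C\sum_{j=0}^kh_j\le C. \tag{5.21}$$
If $r_k\ge2c_3\sqrt{k+1}/c_0$, then $r_{k+1}\ge c_0r_k\ge c_3\sqrt{k+2}$. Otherwise $r_k\le\sqrt{k+1}$, so $\zeta_k^2=r_kh_k\le C(k+1)^{-1/2}$. Then (5.15) gives $\lambda_k\le C_3(k+1)^{-1/2}$, with $C_3$ independent of $c_3$. Fix $c_3=\min\{c_0/2,\,c_0^2/(8C_3)\}$. By (5.11),
$$r_{k+1}\ge r_k+c_0-4C_3c_3/c_0\ge r_k+c_3\ge c_3\sqrt{k+2}.$$

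*Proof of (5.7).* For $j\le k$ we have $\alpha_j\le C\sqrt{h_j/r_j}$. Hence (5.10) and (5.18) give
$$h_{j+1}^{-1/2}\le(1+C\alpha_j)h_j^{-1/2}\le h_j^{-1/2}+C(j+1)^{-1/4},$$
and so
$$h_{k+1}^{-1/2}\le\frac1{d\mu}+C(k+1)^{3/4}. \tag{5.22}$$
Together with (5.18), this bounds $\zeta_{k+1}=\sqrt{r_{k+1}h_{k+1}}$ from below. We also have $\zeta_{k+1}\ge c_0^{k+1}\tau^3$ by (5.11). The two bounds give
$$\frac{\mu}{\sqrt{k+1}\,\zeta_{k+1}}\le\min\Big\{\frac{C}{d(k+1)^{3/4}}+C\mu,\ \frac{\mu}{c_0^{k+1}\tau^3}\Big\}.$$
For fixed $\tau$ and $d$, the right-hand side tends to zero uniformly in $k$ as $\mu\to0$: the first entry handles all large $k$, and the second handles the finitely many others. Choose $\mu$ so that it is at most $\tau^2$ for all $k$. By (5.4), (5.15) and (5.11),
$$\|q_{k+1}-g(x_{k+1})\|\le C\mu\big(\zeta_k^2+(k+1)^{-1/2}\big)\le C\tau^2\zeta_{k+1}\le\tau\zeta_{k+1}.$$
This completes the induction.

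Assertion (i) follows from (5.13) and $N(x_k)=1+O(\tau^3)$. Now keep $\tau,d,\mu$ fixed. By (5.21) and (5.22), $\ln(1/h_k)$ has exact order $\ln k$. By (5.19), so has $\theta_k$. Summing (5.9), in which $\zeta_k$ is bounded, gives (iii).

Finally, $s_k\to0$ by (5.8) and (5.20). The polar angle of $x_k$ is $\theta_k+O(\tau)$, so it tends to infinity with increments tending to zero. Every ray from the origin therefore contains an accumulation point. All accumulation points lie on the level set $\{N=\lim_kN(x_k)\}$. By (3.1) and $G>0$, this set is a closed curve near the unit circle that meets each ray exactly once. This proves (ii). □

A nonincreasing summable sequence satisfies $\sup_kk\epsilon_k<\infty$. Theorems 4.1 and 5.1 therefore give the integral test.

**Theorem 5.2** *Let $\omega_1,\omega_2:(0,\infty)\to(0,1]$ be nondecreasing and satisfy (2.3). Fix the parameters of Algorithm 1, with $\{\epsilon_k\}$ nonincreasing. The following statements are equivalent.*

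*(a) Condition (2.4) holds.*

*(b) For every $n$, every $F$ satisfying Assumption A and every $(x_0,B_0)$, the algorithm stops at the solution or converges to it Q-superlinearly.*

*(c) For every $F$ satisfying Assumption A that is the gradient of a uniformly convex $C^\infty$ function on $R^2$, and every $(x_0,B_0)$, we have $\inf_k\|F(x_k)\|=0$.*

For example, take $\omega_1(t)=(\ln(e/t))^{-\beta_1}$ and $\omega_2(t)=(\ln(e/t))^{-\beta_2}$ on $(0,1]$, with $\beta_1,\beta_2\ge0$, and extend both by one. Convergence is guaranteed exactly when $\beta_1\le2$ or $\beta_2\le1$. For the power weights $t^{\beta_1}$ and $t^{\beta_2}$, with $0\le\beta_1\le1$ and $\beta_2\ge0$, it is guaranteed exactly when one of the exponents is zero.

## 6 Conclusion

Within the family (2.2)-(2.3), with nonincreasing tolerances, one integral decides whether the Gauss-Newton based DFP method is globally convergent under Assumption A. The difficulty noted in [6] is thus a property of the method: the line search (2.1) does not globalize it. The first order terms introduced there can be weakened by logarithmic factors, but they cannot both be replaced by higher powers within this family.

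The counterexample depends on the Gauss-Newton structure. The vector $y_k$ approximates $A(x_k)s_k$, whereas the change in $g$ is approximately $\nabla g(x_k)s_k$. In the classical DFP method applied to $\frac12N^2$, the matrix $\nabla g$ takes the place of $A$. By (5.2), the quotient $b/a$ then equals $-G'/G$, whose mean is zero, and the mechanism disappears. This agrees with the two-variable convergence theorem of [8].

The problem in Theorem 5.1 depends on the parameters of the algorithm through the scale $\mu$, and the initial matrices used there are ill-conditioned. We have not determined whether failure can occur from $B_0=I$, or whether the same test remains valid without (2.3).

## References

[1] C.G. Broyden, J.E. Dennis, Jr. and J.J. Moré, On the local and superlinear convergence of quasi-Newton methods, *J. Inst. Math. Appl.*, 12 (1973) 223-245.

[2] R.H. Byrd and J. Nocedal, A tool for the analysis of quasi-Newton methods with application to unconstrained minimization, *SIAM J. Numer. Anal.*, 26 (1989) 727-739.

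[3] R.H. Byrd, J. Nocedal and Y. Yuan, Global convergence of a class of quasi-Newton methods on convex problems, *SIAM J. Numer. Anal.*, 24 (1987) 1171-1190.

[4] J.E. Dennis, Jr. and J.J. Moré, A characterization of superlinear convergence and its application to quasi-Newton methods, *Math. Comput.*, 28 (1974) 549-560.

[5] R. Fletcher, A new approach to variable metric algorithms, *Comput. J.*, 13 (1970) 317-322.

[6] D. Li and M. Fukushima, A derivative-free line search and DFP method for symmetric equations with global and superlinear convergence, *Numer. Funct. Anal. Optim.*, 20 (1999) 59-77.

[7] D. Li and M. Fukushima, A globally and superlinearly convergent Gauss-Newton-based BFGS method for symmetric nonlinear equations, *SIAM J. Numer. Anal.*, 37 (1999) 152-172.

[8] B. Liu, Z. Wang, Z. Wen, Y. Yuan and L. Zhang, On the nonconvergence of the DFP method, arXiv:2608.21708, 2026.

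[9] J.M. Ortega and W.C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, New York, 1970.

[10] H. Su, L. Zhang and J. Zhao, First-order optimization under uniform nondegeneracy: geometry, computation, and information, arXiv:2609.06946, 2026.

[11] Y. Yuan, Convergence of DFP algorithm, *Sci. China Ser. A*, 38 (1995) 1281-1294.
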